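\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title[Reciprocity in control-by-interconnection]{Reciprocity in control-by-interconnection: Performance limits of primal-dual gradient controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, we study how well a port-Hamiltonian (pH) plant can be controlled by coupling its output to the constraints of a primal-dual gradient method, as proposed by Gernandt and Schaller. We consider linear plants with an input matrix of norm at most one, a quadratic cost with unit weights, and an optimizer started at rest. In this setting we find the best possible guarantee up to absolute constants. If the optimal cost is at most $v\geq 6$ for all unit initial states, then the closed-loop cost can be kept below $65v^2$, and there is a four-dimensional plant for which it cannot be kept below $v^2/1152$. The lower bound holds for every time-invariant convex problem in the optimizer that has the origin as its solution at zero output, with any model, horizon, constraints and speed. Yet a static passive output feedback achieves the cost $v$ for the same plant. The cause is a reciprocity inequality, which we prove for nonlinear primal-dual dynamics. It also ties the transient decay of lossless mechanical plants to their lowest natural frequency.
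\end{abstract}

\maketitle

\section{Introduction}

\noindent Control-by-interconnection (CbI) stabilizes a port-Hamiltonian (pH) plant by attaching a second pH system to its ports. Stability then follows from the joint energy balance. The price is that the controller is confined to a structured class, and it is important to know what this class cannot do. A classical answer of this kind is the \emph{dissipation obstacle} \cite{Ortega01}.

A more recent source of pH controllers is numerical optimization. The primal-dual gradient method for a convex program is a monotone pH system \cite{Stegink15,CamSch23}. It was used as a suboptimal model predictive controller in \cite{Yoshida19} and combined with CbI in \cite{Pham22}. Gernandt and Schaller \cite{GS} formulated the method in function space and let the plant output set the initial value of the optimal control problem, so that no observer is needed. Their convergence result for the closed loop \cite[Proposition~4.1]{GS} concerns coercive plants, which are already stable without control. This line of work was continued for nonlinear pH systems in \cite{GPS}. In \cite{vdS26} the optimizer is written as a system of partial differential equations, and \cite{Iftime26} establishes its well-posedness and conditions for strong convergence.

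Since these controllers are meant to be suboptimal, the natural next step after convergence is a bound on their closed-loop cost. There is much freedom to exploit, as one may choose the cost, the prediction model, the horizon, the constraints, the coupling gain and the speed of the optimizer. We are not aware of an earlier lower bound that accounts for this freedom.

The obstacle we identify is \emph{reciprocity}. Gradient systems with respect to an indefinite metric are the networks without gyrators \cite{BM64}, and in the linear case they have symmetric transfer functions \cite{Willems72}. The consequences of this symmetry for linear optimal control are studied in \cite{Pates22}, and the limits it places on learning in mechanical networks in \cite{Vu26}. Nonlinear notions of reciprocity and their relation to cyclic monotonicity are developed in \cite{vdS24,Chaffey23}. For our purpose the linear theory is not enough. With a non-quadratic cost or with constraints there is no transfer function, and the classical reciprocity identity between two trajectories fails. One must therefore exclude that a suitable convex cost imitates a gyrator during the transient.

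Our contributions are the following. First, we show that for time-invariant convex problems the defect in the reciprocity identity is bounded in terms of the initial energy of the closed loop, with a constant that does not depend on the optimizer (Proposition~\ref{prop:recip}). Second, we deduce a lower bound for linear mechanical plants with force inputs (Theorem~\ref{thm:lower}). For a lossless plant with lowest natural frequency $\omega$ and an optimizer started at rest, some unit initial state gives $\int_0^\infty\|x\|^2\,\mathrm{d}t\geq 1/(28\omega)$. For fully actuated plants this is sharp up to an absolute factor. Third, we show that for linear plants with $\|B\|\leq1$ the best possible bound on the closed-loop cost is quadratic in the optimal cost (Theorem~\ref{thm:main}). In particular, there is no bounded suboptimality factor, even for coercive plants of dimension four. We also give such plants on which no optimizer improves the worst-case cost of the zero input by more than a factor tending to one, whereas a static passive feedback improves it by a factor tending to infinity (Proposition~\ref{prop:example}). In these examples, a second port acting on the cost removes the obstacle.

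The lower bounds concern the observer-free coupling through the collocated output. They say nothing about schemes that use a state estimate, or about time-varying or nonconvex costs.

Section~\ref{sec:recip} introduces the controller class and proves the reciprocity inequality. Section~\ref{sec:lower} contains the lower bound. In Section~\ref{sec:perf} we match it by the controller of \cite{GS}, construct the examples and discuss when the obstacle is absent.

\medskip
\noindent\textbf{Notation and preliminaries.} All Hilbert spaces are real, and matrices carry the spectral norm. We write $\|\cdot\|_{L^2}$ for the norm of $L^2([0,\infty))$, which may be infinite, and
\[
\hat g=\hat g(\sigma)=\int_0^\infty e^{-\sigma t}g(t)\,\mathrm{d}t
\]
for the Laplace transform at a real point $\sigma>0$. By the Cauchy--Schwarz inequality, $\|\hat g\|\leq\|g\|_{L^2}/\sqrt{2\sigma}$. For a convex function $F$ with values in $[0,\infty]$, the relation $f\in\partial F(e)$ means that $F(e)<\infty$ and $F(e')\geq F(e)+\langle f,e'-e\rangle$ for all $e'$.

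\section{Primal-dual controllers and a reciprocity inequality}\label{sec:recip}

\noindent In this section, the plant is a monotone pH system on $\R^n$,
\begin{equation}\label{eq:plant}
\dot x=-M(x)+Bu,\qquad y=B^\top x.
\end{equation}
Here $M$ is continuous with $M(0)=0$ and $\langle M(x_1)-M(x_2),x_1-x_2\rangle\geq0$ for all $x_1,x_2$, and $B\in\R^{n\times m}$ has full column rank. To treat all variants of the optimizer at once, we use the perturbation functions of convex duality \cite{Rock74}.

\begin{defn}[Primal-dual controller]\label{def:pdc}
Let $Z$ and $\Lambda$ be Hilbert spaces and let $F:Z\times\Lambda\times\R^m\to[0,\infty]$ be convex with $F(0)=0$. The associated \emph{primal-dual controller} has the state $(z,\lambda)\in Z\times\Lambda$ and is given by
\begin{equation}\tag{PDC}\label{eq:pdc}
(-\dot z,\ \lambda,\ -u)\in\partial F(z,\ -\dot\lambda,\ y).
\end{equation}
A \emph{solution} of the closed loop is a locally absolutely continuous function $w=(x,z,\lambda)$ on $[0,\infty)$ that satisfies \eqref{eq:plant} and \eqref{eq:pdc} almost everywhere for some input $u$. It \emph{starts at rest} if $z(0)=0$ and $\lambda(0)=0$. The controller is \emph{well-posed} if such a solution exists for every $x(0)\in\R^n$.
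\end{defn}

One should read $F(z,p,y)$ as the cost of $z$ when the measurement is $y$ and the constraints are perturbed by $p$. The conditions $F\geq0$ and $F(0)=0$ say that the origin is optimal for $y=0$. The next lemma shows that the usual optimizer dynamics are of this form.

\begin{lem}\label{lem:class}
The trajectories of the following systems satisfy \eqref{eq:pdc} for a suitable $F$.
\begin{itemize}
\item[(a)] Let $\Phi:Z\to[0,\infty]$ be convex with $\Phi(0)=0$, let $\calC:Z\supseteq D(\calC)\to\Lambda$ be linear, closed and densely defined, and let $\calN:\R^m\to\Lambda$ be linear. For $\varepsilon>0$, consider
\begin{equation}\label{eq:opt}
\varepsilon\dot z\in-\partial\Phi(z)+\calC^*\lambda,\qquad
\varepsilon\dot\lambda=-\calC z+\calN y,\qquad u=-\calN^*\lambda.
\end{equation}
In \eqref{eq:pdc}, the inner products of $Z$ and $\Lambda$ are then multiplied by $\varepsilon$.
\item[(b)] Let $L(z,\lambda,y)$ be differentiable, convex in $(z,y)$ and concave in $\lambda$, with $L(0)=0$ and $\nabla L(0)=0$. Consider
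\[
\dot z=-\nabla_zL,\qquad\dot\lambda=\nabla_\lambda L,\qquad u=-\nabla_yL.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Set $F(z,p,y)=\Phi(z)$ if $z\in D(\calC)$ and $\calC z-\calN y=\varepsilon p$, and $F=\infty$ otherwise. Along \eqref{eq:opt}, $F$ is finite at $(z,p,y)$ for $p=-\dot\lambda$, and $g:=\calC^*\lambda-\varepsilon\dot z\in\partial\Phi(z)$. If $F(z',p',y')<\infty$, then $\varepsilon(p'-p)=\calC(z'-z)-\calN(y'-y)$. Hence
\[
\varepsilon\langle-\dot z,z'-z\rangle+\varepsilon\langle\lambda,p'-p\rangle-\langle u,y'-y\rangle
=\langle g,z'-z\rangle\leq\Phi(z')-\Phi(z).
\]

(b) Set $F(z,p,y)=\sup_{\lambda'}\big(L(z,\lambda',y)+\langle\lambda',p\rangle\big)$. This function is convex, $F(z,p,y)\geq L(z,0,y)\geq0$, and $F(0)=0$. For $p=-\nabla_\lambda L(z,\lambda,y)$ the supremum is attained at $\lambda$. Therefore
\[
F(z',p',y')-F(z,p,y)\geq L(z',\lambda,y')-L(z,\lambda,y)+\langle\lambda,p'-p\rangle,
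\]
and the claim follows from the convexity of $L$ in $(z,y)$.
\end{proof}

\noindent\textbf{The optimizer dynamics of optimal control.} For a prediction model $(\tilde A,\tilde B)$ and a horizon $t_f>0$, let $z=(\tilde x,\tilde u)$ range over the square integrable functions on $[0,t_f]$, and set
\begin{equation}\label{eq:C}
\calC z=\begin{bmatrix}\frac{\mathrm{d}}{\mathrm{d}\tau}\tilde x-\tilde A\tilde x-\tilde B\tilde u\\ \tilde x(0)\end{bmatrix},
\quad D(\calC)=H^1\times L^2,\qquad
\calN y=\begin{bmatrix}0\\Ny\end{bmatrix}
\end{equation}
with a matrix $N$. The operator $\calC$ is closed, densely defined and onto \cite[Lemma~3.2]{GS}. Let $\Phi$ be the cost functional and $\alpha$ its control weight. For $\varepsilon=1$ and $N=\tilde B/\alpha$, system \eqref{eq:opt} is the controller of \cite[Section~4]{GS}.

Lemma~\ref{lem:class} covers considerably more. State and input constraints enter as indicator functions in $\Phi$, and $\calC$ may come from a discretization or from a partial differential equation. Preconditioning $z$ and $\lambda$ amounts to a change of the inner products. Part (b) includes augmented Lagrangians and, after exchanging the roles of $z$ and $\lambda$, a port that acts on the primal variable only. For $Z=\Lambda=\{0\}$ we obtain the negative gradient of a convex value function, which models an infinitely fast optimizer.

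\medskip
\noindent\textbf{Incremental dissipation.} With a solution $w$ we associate the signals
\[
e=(z,-\dot\lambda,y),\qquad f=(-\dot z,\lambda,-u),
\]
so that $f(t)\in\partial F(e(t))$ for almost every $t$.

\begin{lem}\label{lem:diss}
Any two solutions $w_1,w_2$ satisfy
\begin{equation}\label{eq:diss}
0\leq\langle f_1-f_2,e_1-e_2\rangle\leq-\tfrac12\ddt\|w_1-w_2\|^2\quad\text{almost everywhere.}
\end{equation}
Moreover, every solution is determined by $w(0)$ and satisfies $\|w(t)\|\leq\|w(0)\|$, and the integrals $\hat e(\sigma)$ and $\hat f(\sigma)$ converge absolutely for all $\sigma>0$.
\end{lem}

\begin{proof}
The first inequality is the monotonicity of $\partial F$. For the second, note that
\[
\langle f_1-f_2,e_1-e_2\rangle=-\tfrac12\ddt\big(\|z_1-z_2\|^2+\|\lambda_1-\lambda_2\|^2\big)-\langle u_1-u_2,y_1-y_2\rangle,
\]
while \eqref{eq:plant} gives $\frac12\ddt\|x_1-x_2\|^2\leq\langle u_1-u_2,y_1-y_2\rangle$. Uniqueness follows.

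The zero function is a solution, and so is $w(\cdot+h)$ for every $h\geq0$. Hence $\|w(t)\|$ and $\|w(t+h)-w(t)\|$ are non-increasing in $t$. Thus $\|\dot w\|$ is non-increasing on the set where $w$ is differentiable. It is also locally integrable, so $e^{-\sigma t}\|\dot w(t)\|$ is integrable. The same then holds for $u$, because $Bu=\dot x+M(x)$ and $B$ is injective.
\end{proof}

\noindent\textbf{Reciprocity.} For two solutions and $\sigma>0$, we define the \emph{reciprocity defect}
\[
\Delta=\langle\hat u_1,\hat y_2\rangle-\langle\hat u_2,\hat y_1\rangle
\]
and a term that vanishes when both solutions start at rest,
\[
\beta=\langle z_1(0),\hat z_2\rangle-\langle\lambda_1(0),\hat\lambda_2\rangle-\langle z_2(0),\hat z_1\rangle+\langle\lambda_2(0),\hat\lambda_1\rangle.
\]
For a controller with a symmetric transfer function that starts at rest, one has $\Delta=0$. The following estimate takes the place of this identity for arbitrary convex problems.

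\begin{prop}\label{prop:recip}
For every primal-dual controller, every $\sigma>0$ and all solutions with $\|w_1(0)\|,\|w_2(0)\|\leq\rho$,
\[
|\Delta-\beta|\leq\frac{5\rho^2}{\sigma}.
\]
\end{prop}

\begin{proof}
Let first $f_j\in\partial F(e_j)$, $j=1,2$, be any two points of the graph of $\partial F$. Put $D_j=\langle f_j,e_j\rangle$ and $D_{12}=\langle f_1-f_2,e_1-e_2\rangle$. The subgradient inequality at $e_2$, tested with $0$, gives $F(e_2)\leq D_2$. Testing the one at $e_1$ with $e_2$ and using $F(e_1)\geq0$, we get
\[
\langle f_1,e_2\rangle\leq D_1+F(e_2)-F(e_1)\leq D_1+D_2.
\]
Since $\langle f_1,e_2\rangle-\langle f_2,e_1\rangle=2\langle f_1,e_2\rangle+D_{12}-D_1-D_2$, and since the indices may be exchanged, it follows that
\begin{equation}\label{eq:three}
|\langle f_1,e_2\rangle-\langle f_2,e_1\rangle|\leq D_1+D_2+D_{12}.
\end{equation}

We apply \eqref{eq:three} to the first solution at time $t$ and the second solution at an independent time $s$. Integration against $e^{-\sigma(t+s)}$ over $[0,\infty)^2$ yields
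\begin{equation}\label{eq:double}
|\langle\hat f_1,\hat e_2\rangle-\langle\hat f_2,\hat e_1\rangle|
\leq\iint e^{-\sigma(t+s)}\big(D_1(t)+D_2(s)+D_{12}(t,s)\big)\,\mathrm{d}t\,\mathrm{d}s.
\end{equation}
All three integrands are nonnegative. By \eqref{eq:diss} with the zero solution, $\int_0^\infty D_j\leq\rho^2/2$. So each of the first two terms contributes at most $\rho^2/(2\sigma)$.

On the set $\{t\geq s\}$ we substitute $t=s+h$ and bound the weight by $e^{-\sigma h}$. Applying \eqref{eq:diss} to the solutions $w_1(\cdot+h)$ and $w_2$ gives
\[
\int_0^\infty D_{12}(s+h,s)\,\mathrm{d}s\leq\tfrac12\|w_1(h)-w_2(0)\|^2\leq2\rho^2.
\]
Thus this set contributes at most $2\rho^2/\sigma$ to the third term, and so does $\{t\leq s\}$. The right-hand side of \eqref{eq:double} is therefore at most $5\rho^2/\sigma$.

Finally, $\hat e=(\hat z,\lambda(0)-\sigma\hat\lambda,\hat y)$ and $\hat f=(z(0)-\sigma\hat z,\hat\lambda,-\hat u)$, so that
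\[
\langle\hat f_1,\hat e_2\rangle=\langle z_1(0),\hat z_2\rangle+\langle\hat\lambda_1,\lambda_2(0)\rangle-\langle\hat u_1,\hat y_2\rangle-\sigma\langle\hat z_1,\hat z_2\rangle-\sigma\langle\hat\lambda_1,\hat\lambda_2\rangle.
\]
The last two terms are symmetric in the indices. Hence the left-hand side of \eqref{eq:double} equals $|\beta-\Delta|$.
\end{proof}

\section{A lower bound for mechanical plants}\label{sec:lower}

\noindent From now on, the plant is linear:
\begin{equation}\label{eq:lin}
\dot x=(J-R)x+Bu,\qquad y=B^\top x,\qquad J=-J^\top,\quad R=R^\top\geq0.
\end{equation}
In this section, we assume that
\begin{equation}\label{eq:force}
J\text{ is invertible and }B^\top J^{-1}B=0.
\end{equation}
We write $r=\|R\|$ and $\omega=\|J^{-1}\|^{-1}$. The number $\omega$ is the smallest modulus of an eigenvalue of $J$, that is, the lowest natural frequency of the undamped plant.

Assumption \eqref{eq:force} holds for every mechanical system
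\begin{equation}\label{eq:mech}
\ddot q+G\dot q+Kq=B_0u,\qquad y=B_0^\top\dot q,
\end{equation}
with stiffness $K=K^\top>0$ and gyroscopic matrix $G=-G^\top$. Indeed, in the state $x=(K^{1/2}q,\dot q)$ we have $B=\left[\begin{smallmatrix}0\\B_0\end{smallmatrix}\right]$ and
\begin{equation}\label{eq:Jinv}
J=\begin{bmatrix}0&K^{1/2}\\-K^{1/2}&-G\end{bmatrix},\qquad
J^{-1}=\begin{bmatrix}-K^{-1/2}GK^{-1/2}&-K^{-1/2}\\K^{-1/2}&0\end{bmatrix}.
\end{equation}
Any damping matrix $R$ may be added, since \eqref{eq:force} does not involve $R$.

\begin{thm}\label{thm:lower}
Let the plant \eqref{eq:lin} satisfy \eqref{eq:force}, let it be coupled to any primal-dual controller, and let $\rho>0$.
\begin{itemize}
\item[(a)] For every $\sigma>0$ there is a unit vector $\nu\in\R^n$ such that all solutions with $\|w(0)\|\leq\rho$ satisfy
\[
(\sigma+r)\|x\|_{L^2}\geq\sqrt{2\sigma}\,|\langle\nu,x(0)\rangle|-\rho\sqrt{7\omega}.
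\]
\item[(b)] There is a unit vector $\nu$ such that a solution that starts at rest with $x(0)=\rho\nu$ satisfies
\[
\|x\|_{L^2}^2\geq\frac{\rho^2}{\kappa},\qquad\kappa:=\big(\sqrt{7\omega}+\sqrt{7\omega+2r}\big)^2.
\]
\end{itemize}
\end{thm}

\begin{proof}
For a solution with $\|w(0)\|\leq\rho$, we set
\[
d=x(0)-(\sigma I+R)\hat x=-J\hat x-B\hat u,
\]
where the second equality is the Laplace transform of \eqref{eq:lin}. We will show that these vectors lie close to a common hyperplane.

For two such solutions, $J^{-1}d_2=-\hat x_2-J^{-1}B\hat u_2$. By \eqref{eq:force} and the skew-symmetry of $J$,
\[
-\langle d_1,J^{-1}B\hat u_2\rangle=\langle J\hat x_1,J^{-1}B\hat u_2\rangle=-\langle\hat y_1,\hat u_2\rangle.
\]
Hence $\langle d_1,J^{-1}d_2\rangle=-\langle d_1,\hat x_2\rangle-\langle\hat y_1,\hat u_2\rangle$. We subtract the same identity with the indices exchanged. As $J^{-1}$ is skew-symmetric and $\sigma I+R$ is symmetric, this gives
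\begin{align*}
2\langle d_1,J^{-1}d_2\rangle&=\Delta-\langle x_1(0),\hat x_2\rangle+\langle x_2(0),\hat x_1\rangle\\
&=(\Delta-\beta)+\langle\Theta w_1(0),\hat w_2\rangle-\langle\Theta w_2(0),\hat w_1\rangle,
\end{align*}
where $\Theta(x,z,\lambda)=(-x,z,-\lambda)$. Lemma~\ref{lem:diss} gives $\|\hat w_j\|\leq\rho/\sigma$. Together with Proposition~\ref{prop:recip}, we obtain
\begin{equation}\label{eq:area}
|\langle d_1,J^{-1}d_2\rangle|\leq\frac{7\rho^2}{2\sigma}.
\end{equation}

Let $\mathcal{K}\subset\R^n$ be the closed convex hull of all vectors $\pm d$ that arise in this way. It is compact and contains $0$. By bilinearity, \eqref{eq:area} holds for all $d_1,d_2\in\mathcal{K}$. Let $\nu$ minimize the support function $\max_{d\in\mathcal{K}}\langle\nu,d\rangle$ over the unit sphere, and let $h\geq0$ be the minimum. By the separation theorem, $\mathcal{K}$ contains the closed ball of radius $h$ around the origin. Maximizing the left-hand side of \eqref{eq:area} over this ball gives $h^2/\omega\leq7\rho^2/(2\sigma)$. Consequently, every solution with $\|w(0)\|\leq\rho$ satisfies
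\[
|\langle\nu,x(0)\rangle|\leq h+(\sigma+r)\|\hat x\|\leq\frac{\rho\sqrt{7\omega}+(\sigma+r)\|x\|_{L^2}}{\sqrt{2\sigma}}.
\]
This proves (a).

For (b), take $\sigma=\kappa/2$. The definition of $\kappa$ implies $\sigma+r=\sqrt\kappa\,(\sqrt\kappa-\sqrt{7\omega})$. For $x(0)=\rho\nu$, part (a) thus reads $\|x\|_{L^2}\geq\rho/\sqrt\kappa$.
\end{proof}

Part (a) allows any initial state of the optimizer, which may depend on $x(0)$, as long as $\|w(0)\|\leq\rho$. It also holds if mild solutions, that is, uniform limits of solutions, are admitted, because \eqref{eq:area} passes to such limits. Some assumption like \eqref{eq:force} is necessary: for $B=I$, the feedback $u=-ky$ gives $\|x\|_{L^2}^2\leq\|x(0)\|^2/(2k)$ for any $k>0$.

Since $\rho$ is arbitrary, the theorem also limits local exponential estimates.

\begin{cor}\label{cor:rate}
Assume \eqref{eq:force} and let the primal-dual controller be well-posed. Suppose that there are $\rho,\gamma>0$ and $C\geq1$ such that $\|x(t)\|\leq C\rho e^{-\gamma t}$ for all $t\geq0$ and all solutions that start at rest with $\|x(0)\|=\rho$. Then $\gamma\leq(\tfrac12+\log C)\kappa$. For a lossless plant, this means
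\[
\gamma\leq14(1+2\log C)\,\omega.
\]
\end{cor}

\begin{proof}
By Lemma~\ref{lem:diss}, $\|x(t)\|\leq\rho\min\{1,Ce^{-\gamma t}\}$. Hence $\|x\|_{L^2}^2\leq\rho^2(\frac12+\log C)/\gamma$. Now apply Theorem~\ref{thm:lower}(b), and note that $\kappa=28\omega$ for $r=0$.
\end{proof}

\section{The best possible performance of control-by-interconnection}\label{sec:perf}

\noindent We measure the performance of a controller for the plant \eqref{eq:lin} by
\[
W=\sup_{\|x(0)\|=1}\|x\|_{L^2}^2,\qquad
V=\sup_{\|x(0)\|=1}\big(\|x\|_{L^2}^2+\|u\|_{L^2}^2\big),
\]
where the controller starts at rest. Let $W_{\rm pd}$ and $V_{\rm pd}$ be the infima of these quantities over all well-posed primal-dual controllers. The benchmark is the optimal cost
\[
V_*=\sup_{\|x(0)\|=1}\ \min_u\big(\|x\|_{L^2}^2+\|u\|_{L^2}^2\big).
\]

For upper bounds, we use only the simplest optimizer. Its prediction model is the plant, $(\tilde A,\tilde B)=(J-R,B)$, its horizon $t_f>0$ is arbitrary, and its cost is $\Phi(z)=\frac12\|z\|^2$. With $\calC$ and $\calN$ as in \eqref{eq:C} and a linear map $\calE:\R^m\to Z$, consider
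\begin{equation}\label{eq:fast}
\varepsilon\dot z=-z+\calC^*\lambda+\calE y,\qquad
\varepsilon\dot\lambda=-\calC z+\calN y,\qquad
u=-\calE^*z-\calN^*\lambda.
\end{equation}
For $\calE=0$, this is the controller of \cite{GS} with coupling matrix $N$ and speed $1/\varepsilon$. It is a primal-dual controller by Lemma~\ref{lem:class}(a). The second port $\calE$ will be needed only in Corollary~\ref{cor:twoport}.

\begin{lem}\label{lem:fast}
Let $D=D^\top>0$ and $S=-S^\top$ be such that $J-R-B(D+S)B^\top$ is Hurwitz. Then there are $N$ and $\calE$, with $\calE=0$ if $S=0$, with the following properties. The closed loop \eqref{eq:lin}, \eqref{eq:fast} has a solution starting at rest for every $x(0)$ and every $\varepsilon>0$. As $\varepsilon\to0$, the pair $(x,u)$ converges in $L^2([0,\infty))$, uniformly in $\|x(0)\|\leq1$, to the response of the plant under the feedback $u=-(D+S)y$.
\end{lem}

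\begin{proof}
This singular perturbation argument is given in Appendix~\ref{app:fast}.
\end{proof}

\noindent\textbf{Fully actuated plants.} We first show that Theorem~\ref{thm:lower} has the right order for every lossless, fully actuated mechanical plant, in any dimension.

\begin{prop}\label{prop:full}
For the plant \eqref{eq:mech} with $B_0=I$,
\[
\frac{1}{28\omega}\leq W_{\rm pd}\leq\frac4\omega.
\]
The upper bound remains true if the infimum is restricted to the controllers \eqref{eq:fast} with $\calE=0$.
\end{prop}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(b). For the upper bound, it suffices by Lemma~\ref{lem:fast} to consider the damper $u=-\omega^{-1}K\dot q$. Put $a=\|K^{1/2}q\|$ and $b=\omega^{-1}\|K^{1/2}\dot q\|$. By \eqref{eq:Jinv}, both $\|K^{-1/2}\|$ and $\|K^{-1/2}GK^{-1/2}\|$ are at most $1/\omega$. Hence
\[
\omega\|q\|\leq a,\qquad\|\dot q\|\leq b,\qquad|\langle q,G\dot q\rangle|\leq ab.
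\]
The function $H=\frac12\|x\|^2+\frac\omega2\langle q,\dot q\rangle+\frac14a^2$ therefore satisfies $\frac14\|x\|^2\leq H\leq\|x\|^2$ and
\[
\dot H=-\omega b^2+\tfrac\omega2\big(\|\dot q\|^2-a^2-\langle q,G\dot q\rangle\big)
\leq-\tfrac\omega2(a^2+b^2-ab)\leq-\tfrac\omega4\|x\|^2.
\]
Thus the damped plant is exponentially stable, and $W\leq4/\omega$.
\end{proof}

\noindent\textbf{A gyroscopic example.} The lowest frequency can be small because of the gyroscopic term, which a passive controller is able to cancel. For $0<\mu\leq1$ and $\delta>0$, consider the plant \eqref{eq:lin} on $\R^2\times\R^2$ with
\begin{equation}\label{eq:example}
J=\begin{bmatrix}0&\mu I\\-\mu I&-G\end{bmatrix},\qquad
G=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
R=\delta I,\qquad B=\begin{bmatrix}0\\I\end{bmatrix}.
\end{equation}
This is a damped version of a weakly bound charge in a magnetic field, or of an isotropic rotor just below its critical speed, seen in the rotating frame. We have $\|J\|\leq2$ and $\|B\|=1$. The plant is coercive with constant $\delta$, as required in \cite[Proposition~4.1]{GS}.

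\begin{prop}\label{prop:example}
For the plant \eqref{eq:example}, the following holds.
\begin{itemize}
\item[(a)] The zero input has the cost $1/(2\delta)$ for every unit initial state.
\item[(b)] The static passive feedback $u=(G-\mu I)y$ achieves $V\leq6/\mu$.
\item[(c)] If $\delta=\mu^2$, then $V_{\rm pd}\geq W_{\rm pd}\geq1/(32\mu^2)$.
\item[(d)] If $\delta=\mu^{3/2}$, then for every primal-dual controller there is a unit vector $\nu$ such that all solutions with $\|w(0)\|\leq1$ satisfy
\[
\sqrt{2\delta}\,\|x\|_{L^2}\geq|\langle\nu,x(0)\rangle|-2\mu^{1/4}.
\]
In particular, $2\delta V_{\rm pd}\to1$ as $\mu\to0$, whereas the feedback in (b) achieves $2\delta V\leq12\mu^{1/2}$.
\end{itemize}
\end{prop}

\begin{proof}
For $u=0$ we have $\|x(t)\|=e^{-\delta t}\|x(0)\|$, which gives (a).

The feedback in (b) is passive since $\langle u,y\rangle=-\mu\|y\|^2$. With $x=(x^1,x^2)$, the closed loop is
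\[
\dot x^1=\mu x^2-\delta x^1,\qquad\dot x^2=-\mu x^1-\mu x^2-\delta x^2.
\]
The function $H=\frac32\|x^1\|^2+\langle x^1,x^2\rangle+\|x^2\|^2$ satisfies $\frac12\|x\|^2\leq H\leq2\|x\|^2$ and $\dot H=-\mu\|x\|^2-2\delta H$. Hence $W\leq2/\mu$. Since $\|u\|^2=(1+\mu^2)\|y\|^2\leq2\|x\|^2$, we get (b).

By \eqref{eq:Jinv} with $K=\mu^2I$, assumption \eqref{eq:force} holds and $\omega\leq\mu^2$. For $\delta=\mu^2$ this gives $\kappa\leq(\sqrt7+3)^2\mu^2<32\mu^2$, so (c) follows from Theorem~\ref{thm:lower}(b).

For (d), apply Theorem~\ref{thm:lower}(a) with $\rho=1$ and $\sigma=r=\delta$, and use $\sqrt{7\omega/(2\delta)}\leq2\mu^{1/4}$. The choice $x(0)=\nu$ shows that $\liminf_{\mu\to0}2\delta V_{\rm pd}\geq1$. The zero input is itself a primal-dual controller, with $Z=\Lambda=\{0\}$ and $F=0$, so $2\delta V_{\rm pd}\leq1$ by (a).
\end{proof}

In case (d), every optimizer thus has a direction of initial states in which it is asymptotically no better than the zero input. By (b), this is due neither to passivity nor to the absence of an observer.

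\medskip
\noindent\textbf{The optimal guarantee.} We can now determine how the best closed-loop cost depends on the optimal cost.

\begin{thm}\label{thm:main}
Let $v\geq6$.
\begin{itemize}
\item[(a)] For every plant \eqref{eq:lin} with $\|B\|\leq1$ and $V_*\leq v$, and every horizon $t_f>0$, there are $N$ and $\varepsilon$ such that the controller \eqref{eq:fast} with $\calE=0$ achieves $V<65v^2$.
\item[(b)] There is a coercive plant \eqref{eq:lin} with $n=4$, $m=2$, $\|B\|=1$ and $V_*\leq v$ for which
\[
V_{\rm pd}\geq\frac{v^2}{1152}.
\]
For this plant, a static passive output feedback achieves $V\leq v$.
\end{itemize}
\end{thm}

\begin{proof}
Part (b) is Proposition~\ref{prop:example}(b),(c) with $\mu=6/v$ and $\delta=\mu^2$.

For (a), we estimate the cost of the feedback $u=-y$. The argument is a quantitative form of the classical link between controllability and collocated damping, cf.\ \cite{Haraux89}. Let $A_1=J-R-BB^\top$, $T=4v$ and $a=\|e^{TA_1}\|\leq1$. Choose unit vectors $\xi$ and $p_0$ with $\langle p_0,e^{TA_1}\xi\rangle=a$, and set $p(t)=e^{tA_1^\top}p_0$. Then $\frac12\ddt\|p\|^2\leq-\|B^\top p\|^2$ and $\|p(T)\|\geq a$. Hence
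\[
\|p(t)\|\leq1,\qquad\int_0^T\|B^\top p\|^2\,\mathrm{d}t\leq\tfrac12(1-a^2).
\]
Let $(x,u)$ be the optimal pair for $x(0)=\xi$, and let $\chi(t)=1-t/T$. We have $\ddt(\chi x)=A_1\chi x+\chi B(u+B^\top x)-x/T$ and $\chi(T)=0$. The variation of constants formula, tested with $p_0$, gives
\[
a=-\int_0^T\Big\langle p(T-t),\ \chi(t)B\big(u(t)+B^\top x(t)\big)-\tfrac1Tx(t)\Big\rangle\,\mathrm{d}t.
\]
Since $\|u+B^\top x\|_{L^2}^2\leq2v$ and $\|x\|_{L^2}^2\leq v$, the Cauchy--Schwarz inequality yields
\[
a\leq\sqrt{v(1-a^2)}+\sqrt{v/T}=\sqrt{v(1-a^2)}+\tfrac12.
\]
If $a\geq\frac34$, this implies $1-a^2\geq1/(16v)$. For $a<\frac34$, the same inequality is obvious. Thus $A_1$ is Hurwitz. Summing over intervals of length $T$, we find that the feedback $u=-y$ satisfies $W\leq T/(1-a^2)\leq64v^2$. By the power balance, its input satisfies $\|u\|_{L^2}^2\leq\frac12$ for unit initial states. So $V\leq64v^2+\frac12<65v^2$, and Lemma~\ref{lem:fast} with $D=I$ and $S=0$ completes the proof.
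\end{proof}

Part (a) does not require the plant to be coercive. Its proof also shows that, in the worst case over plants, the entire class of primal-dual controllers improves on the damper $u=-y$ by no more than an absolute factor.

\medskip
\noindent\textbf{Removing the obstacle.} If $\calE\neq0$ in \eqref{eq:fast}, the optimizer minimizes the tracking cost $\frac12\|z-\calE y\|^2$, and the plant output enters both the cost and the constraint. The interconnection is still power-preserving, but the lower bound no longer applies.

\begin{cor}\label{cor:twoport}
For the plant \eqref{eq:example} there are $N$, $\calE$ and $\varepsilon$ such that the controller \eqref{eq:fast} achieves $V\leq7/\mu$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:fast} with $D=\mu I$ and $S=-G$, and use Proposition~\ref{prop:example}(b).
\end{proof}

Finally, we show that the gap to linear pH controllers requires a non-reciprocal plant. We call \eqref{eq:lin} \emph{reciprocal} if, for some splitting $x=(x^1,x^2)$,
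\[
J=\begin{bmatrix}0&Q\\-Q^\top&0\end{bmatrix},\qquad
R=\begin{bmatrix}R_1&0\\0&R_2\end{bmatrix},\qquad
B=\begin{bmatrix}0\\B_0\end{bmatrix}.
\]
This includes \eqref{eq:mech} with $G=0$. The next result is in the spirit of the symmetry results for optimal controllers in \cite{Pates22}.

\begin{prop}\label{prop:reciprocal}
Let the plant be reciprocal, and consider a finite-dimensional controller
\[
\dot c=(J_c-R_c)c+B_cy,\qquad u=-B_c^\top c,\qquad c(0)=0,
\]
with $J_c=-J_c^\top$ and $R_c=R_c^\top\geq0$. Then there is a linear finite-dimensional primal-dual controller which, started at rest, gives a value of $\sup_{\|x(0)\|=1}\|x(t)\|$ that is no larger, simultaneously for all $t\geq0$.
\end{prop}

\begin{proof}
Let $(x_\pm,c_\pm)$ be the closed-loop solution with initial value $(\xi,0)$ when $J_c$ is replaced by $\pm J_c$, and write $x_\pm(t)=\Psi_\pm(t)\xi$. Let $\Sigma=\operatorname{diag}(-I,I)$. Then $\Sigma(J-R)^\top\Sigma=J-R$ and $\Sigma B=B$. So each of the two closed-loop matrices is obtained from the other by transposition and conjugation with $\operatorname{diag}(\Sigma,-I)$. Hence $\Psi_-=\Sigma\Psi_+^\top\Sigma$.

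Define $x=\frac12(x_++x_-)$, $\zeta=\frac12(x_+-x_-)$, $a=\frac12(c_++c_-)$ and $b=\frac12(c_+-c_-)$. Then $x$ solves \eqref{eq:lin} with $x(0)=\xi$ and $u=-B_c^\top a$. The remaining variables start from zero and satisfy
\begin{gather*}
\dot a=-R_ca+J_cb+B_cy,\qquad\dot b=-R_cb+J_ca+B_cB^\top\zeta,\\
\dot\zeta=(J-R)\zeta-BB_c^\top b.
\end{gather*}
This is the system of Lemma~\ref{lem:class}(b) for $z=(b,\zeta^1)$, $\lambda=(a,\zeta^2)$ and
\begin{align*}
L={}&\tfrac12\langle b,R_cb\rangle+\tfrac12\langle\zeta^1,R_1\zeta^1\rangle-\tfrac12\langle a,R_ca\rangle-\tfrac12\langle\zeta^2,R_2\zeta^2\rangle\\
&+\langle a,J_cb+B_cy\rangle-\langle\zeta^2,Q^\top\zeta^1+B_0B_c^\top b\rangle.
\end{align*}
The claim follows from $\|\frac12(\Psi_+(t)+\Psi_-(t))\|\leq\|\Psi_+(t)\|$.
\end{proof}

\section{Conclusions}

\noindent We have shown that primal-dual controllers for time-invariant convex problems satisfy a reciprocity inequality whose constant does not depend on the problem. For linear mechanical plants, it bounds the achievable transient performance in terms of the lowest natural frequency and the natural damping. As a consequence, the convergence result of \cite{GS} cannot be upgraded to a bounded suboptimality factor by any choice of model, convex cost, horizon, gain or speed. For linear plants with $\|B\|\leq1$, the best general guarantee is quadratic in the optimal cost. We have not optimized the constants. It remains open which guarantee is possible for general plants when the output is coupled to both the cost and the constraints.

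\begin{thebibliography}{99}

\bibitem{BM64} R.~K. Brayton and J.~K. Moser. A theory of nonlinear networks~I. \emph{Quart. Appl. Math.}, 22:1--33, 1964.

\bibitem{CamSch23} M.~K. Camlibel and A.~J. van~der Schaft. Port-Hamiltonian systems theory and monotonicity. \emph{SIAM J. Control Optim.}, 61(4):2193--2221, 2023.

\bibitem{Chaffey23} T.~Chaffey, H.~J. van Waarde, and R.~Sepulchre. Relaxation systems and cyclic monotonicity. In \emph{62nd IEEE Conference on Decision and Control}, 2023.

\bibitem{GPS} H.~Gernandt, T.~Preuster, and M.~Schaller. Optimization-based control by interconnection of nonlinear port-Hamiltonian systems. arXiv:2602.06670, 2026.

\bibitem{GS} H.~Gernandt and M.~Schaller. Port-Hamiltonian structures in infinite-dimensional optimal control: Primal-dual gradient method and control-by-interconnection. \emph{Systems Control Lett.}, 197:106030, 2025. arXiv:2406.01087.

\bibitem{Haraux89} A.~Haraux. Une remarque sur la stabilisation de certains syst\`emes du deuxi\`eme ordre en temps. \emph{Portugal. Math.}, 46:245--258, 1989.

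\bibitem{Iftime26} O.~V. Iftime and A.~J. van~der Schaft. Well-posedness and strong convergence of infinite-dimensional port-Hamiltonian primal-dual gradient dynamics. arXiv:2610.16263, 2026.

\bibitem{Ortega01} R.~Ortega, A.~J. van~der Schaft, I.~Mareels, and B.~Maschke. Putting energy back in control. \emph{IEEE Control Syst. Mag.}, 21(2):18--33, 2001.

\bibitem{Pates22} R.~Pates. Passive and reciprocal networks: From simple models to simple optimal controllers. arXiv:2201.12228, 2022.

\bibitem{Pham22} T.~Pham, N.~Vu, I.~Prodan, and L.~Lef\`evre. A combined control by interconnection--model predictive control design for constrained port-Hamiltonian systems. \emph{Systems Control Lett.}, 167:105336, 2022.

\bibitem{Rock74} R.~T. Rockafellar. \emph{Conjugate Duality and Optimization}. SIAM, Philadelphia, 1974.

\bibitem{Stegink15} T.~Stegink, C.~De~Persis, and A.~J. van~der Schaft. Port-Hamiltonian formulation of the gradient method applied to smart grids. \emph{IFAC-PapersOnLine}, 48(13):13--18, 2015.

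\bibitem{vdS24} A.~J. van~der Schaft. Reciprocity of nonlinear systems. arXiv:2401.00305, 2024.

\bibitem{vdS26} A.~J. van~der Schaft. Suboptimal control by primal-dual gradient dynamics. arXiv:2606.18818, 2026.

\bibitem{Vu26} T.-S. Vu, H.-G. Nguyen, Q.-B. Nguyen, S.~Keoalounxay, and B.-V. Tran. Reciprocity can halve what a mechanical network can learn. arXiv:2609.04169, 2026.

\bibitem{Willems72} J.~C. Willems. Dissipative dynamical systems. Part~II: Linear systems with quadratic supply rates. \emph{Arch. Ration. Mech. Anal.}, 45:352--393, 1972.

\bibitem{Yoshida19} K.~Yoshida, M.~Inoue, and T.~Hatanaka. Instant MPC for linear systems and dissipativity-based stability analysis. \emph{IEEE Control Syst. Lett.}, 3(4):811--816, 2019.

\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:fast}}\label{app:fast}

\noindent\underline{\emph{Step 1:}} Let $\mathcal{A}(z,\lambda)=(-z+\calC^*\lambda,-\calC z)$ on $D(\calC)\times D(\calC^*)$. This is a bounded dissipative perturbation of a skew-adjoint operator, so it generates a contraction semigroup. The semigroup is known to be exponentially stable, cf.\ \cite[Proposition~2.5]{GS}, and we include a short proof.

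As $\calC$ is closed and onto, it has a bounded right inverse $\calC^\dagger:\Lambda\to Z$ with range in $D(\calC)\cap(\ker\calC)^\perp$. On $D(\calC)$, the operator $\calC^\dagger\calC$ coincides with the orthogonal projection $\Pi$ onto $(\ker\calC)^\perp$. Along classical solutions of the semigroup, $\frac12\ddt\|(z,\lambda)\|^2=-\|z\|^2$ and
\[
\ddt\langle z,\calC^\dagger\lambda\rangle=\|\lambda\|^2-\langle z,\calC^\dagger\lambda\rangle-\|\Pi z\|^2
\geq\tfrac12\|\lambda\|^2-\big(1+\tfrac12\|\calC^\dagger\|^2\big)\|z\|^2.
\]
For small $\theta>0$, the function $\frac12\|(z,\lambda)\|^2-\theta\langle z,\calC^\dagger\lambda\rangle$ is therefore equivalent to the squared norm and decays exponentially.

\smallskip
\noindent\underline{\emph{Step 2:}} We choose the ports. The map $\xi\mapsto\calC^\dagger(0,\xi)$ is injective on $\R^n$, so $\|\calC^\dagger(0,\xi)\|^2=\langle\xi,P\xi\rangle$ for a matrix $P=P^\top>0$. Set
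\[
N=P^{-1/2}B(B^\top B)^{-1/2}D^{1/2},\qquad\mathcal{H}=\calC^\dagger\calN,\qquad E=-\tfrac12D^{-1}S,\qquad\calE=\mathcal{H}E.
\]
Then $\mathcal{H}^*\mathcal{H}=N^\top PN=D$, and $\calE=0$ if $S=0$. Define
\[
\mathcal{B}y=(\calE y,\calN y),\qquad
\mathcal{W}y=\big(\mathcal{H}y,\ (\calC^\dagger)^*\mathcal{H}(I-E)y\big).
\]
For $g\in(\ker\calC)^\perp$ and $z\in D(\calC)$ we have $\langle\calC z,(\calC^\dagger)^*g\rangle=\langle\Pi z,g\rangle=\langle z,g\rangle$. This means that $(\calC^\dagger)^*g\in D(\calC^*)$ and $\calC^*(\calC^\dagger)^*g=g$. Consequently, $\mathcal{W}$ maps into $D(\mathcal{A})$, and
\begin{equation}\label{eq:steady}
\mathcal{A}\mathcal{W}+\mathcal{B}=0,\qquad\mathcal{B}^*\mathcal{W}=E^\top D+D(I-E)=D+S.
\end{equation}

\smallskip
\noindent\underline{\emph{Step 3:}} The closed-loop operator is a bounded perturbation of $\operatorname{diag}(J-R,\mathcal{A}/\varepsilon)$, and $(x(0),0,0)$ lies in its domain. So a classical solution exists. Let $\eta=(z,\lambda)-\mathcal{W}y$ and $A_\infty=J-R-B(D+S)B^\top$. By \eqref{eq:steady},
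\[
\dot\eta=\tfrac1\varepsilon\mathcal{A}\eta-\mathcal{W}\dot y,\qquad
\dot x=A_\infty x-B\mathcal{B}^*\eta,\qquad
u=-(D+S)y-\mathcal{B}^*\eta,
\]
and $\eta(0)=-\mathcal{W}y(0)$. Let $\|x(0)\|\leq1$, and let $(x_\infty,u_\infty)$ be the response under the static feedback. We write $\|\cdot\|_T$ for the norm of $L^2([0,T])$, and $C$ for constants that do not depend on $T$, $\varepsilon$ or $x(0)$. As $A_\infty$ is Hurwitz, Young's inequality for convolutions gives
\[
\|x-x_\infty\|_T+\|u-u_\infty\|_T\leq C\|\eta\|_T,\qquad\|\dot y\|_T\leq C(1+\|\eta\|_T).
\]
By Step~1 and the same inequality, $\|\eta\|_T\leq C\sqrt\varepsilon+C\varepsilon\|\dot y\|_T$. For small $\varepsilon$, these estimates combine to $\|\eta\|_T\leq C\sqrt\varepsilon$. Letting $T\to\infty$ proves the lemma. \qed

\end{document}
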